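\documentclass{article}
\usepackage{amssymb,amsmath}

\newcounter{punct}[section]
\renewcommand{\thepunct}{\thesection.\arabic{punct}}
\newcommand{\punct}[1]{\par\medskip\refstepcounter{punct}{\bf\thepunct. #1}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\U{\mathrm U} \def\C{\mathbb C} \def\R{\mathbb R} \def\PP{\mathbb P}
\def\cP{\mathcal P} \def\cS{\mathcal S} \def\cO{\mathcal O}
\def\cH{\mathcal H} \def\cL{\mathcal L}
\def\ov{\overline} \def\wt{\widetilde} \def\wh{\widehat}
\def\Mat{\mathrm{Mat}} \def\le{\leqslant} \def\ge{\geqslant}
\def\sm{\smallskip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\renewcommand{\Re}{\mathop{\mathrm{Re}}\nolimits}
\renewcommand{\Im}{\mathop{\mathrm{Im}}\nolimits}

\begin{document}

\begin{center}
\Large\bf Radial parts of Haar measures\\
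and random rational inner functions\\ of several variables
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small Let the group $\U(m_1)\times\dots\times\U(m_k)$ act by conjugations on
$\U(n+m_1+\dots+m_k)$, where $n\ge1$. Each conjugacy class has a characteristic function, which is a rational
inner function on the $k$-dimensional polydisk with values in $n\times n$ matrices.
We introduce spectral coordinates on a set of classes of full measure and evaluate the image of
the Haar measure in these coordinates, for all $n$, $k$, $m_j$. The case $k=1$ is a theorem of Neretin.
We also find which classes in general position have the same characteristic function,
and so obtain the distribution of the function itself. For scalar functions on the bidisk the answer
is an explicit density for the coefficients of the denominator.
For $n\ge2$ the result extends to characteristic functions of matrix argument.}

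\section{The statements}

\punct{The aim of the paper.}
The Weyl integration formula describes the Haar measure of a unitary group modulo all conjugations.
Neretin \cite{N1} found its analog for $\U(n+m)$ modulo conjugations by $\U(m)$.
Here the spectrum is replaced by the Livshits characteristic function, and the result is a
probability distribution on rational matrix-valued functions of one variable.
He pointed out that many other pairs $G\supset K$ have characteristic functions,
which depend on several variables, and that the same question arises for them.

In one variable there are other exact results. \.Zyczkowski and Sommers \cite{ZS} found the distribution of
eigenvalues of a truncated unitary matrix, and Killip and Kozhan \cite{KK} treated one-row truncations
in other classical ensembles. In several variables there is a developed deterministic theory of rational
inner functions (see the survey \cite{Kn2}), and moments of determinants of random unitary pencils were
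studied in \cite{JR}. We know of no earlier formula for the distribution of a characteristic function
of several variables, except for an example on $\U(3)$ mentioned below.

We solve the problem for the pairs
$$
G=\U(n+m_1+\dots+m_k),\qquad K=\U(m_1)\times\dots\times\U(m_k),
$$
with arbitrary positive $n$, $k$, $m_j$. For $n\ge2$ we also solve it for the pairs
$\U(n+kr)\supset\U(r)$ of \cite{N2}. Poles and residues, which suffice in \cite{N1},
give only a part of the coordinates. The others come from intersections of plane curves.

\punct{Characteristic functions of several variables.}
Put $m=\sum m_j$ and $N=n+m$. We embed $K$ in $\U(N)$ by the matrices $\diag(1_n,u_1,\dots,u_k)$.
For $z\in\C^k$ denote $[z]=\diag(z_11_{m_1},\dots,z_k1_{m_k})$. The {\it characteristic function} of
$g=\begin{pmatrix}\alpha&\beta\\ \gamma&\delta\end{pmatrix}\in\U(n+m)$ is
\begin{equation}
\chi(z)=\alpha+\beta[z](1-\delta[z])^{-1}\gamma .
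\label{eq:chi}
\end{equation}
It depends only on the $K$-conjugacy class of $g$. It is contractive in the unit polydisk and
unitary almost everywhere on the torus.

We use the Cayley transforms $H$ of $g$ and $\Phi$ of $\chi$, defined by
\begin{equation}
1+iH=2(1+g)^{-1},\qquad 1+i\Phi(x)=2(1+\chi(z))^{-1},\qquad z_j=\frac{1+ix_j}{1-ix_j}.
\label{eq:cayley}
\end{equation}
Write the Hermitian matrix $H$ as $\begin{pmatrix}A&B\\B^*&X\end{pmatrix}$, with blocks
$B=(B_1\ \dots\ B_k)$ and $X=(X_{jl})$. Let $Q$ be the denominator of the matrix element $\Phi^{11}$.
In general position it can be normalized so that its highest term is $\prod x_j^{m_j}$. Put
$$
W(x)=Q(x)\det(1+i\Phi(x)).
$$
Denote by $\Phi_j$ the function obtained from $\Phi$ by sending all variables except $x_j$ to $\infty$
(that is, $z_l=-1$ for $l\ne j$). Similarly, for $j<l$ the function $\Phi_{jl}(x,y)$ is obtained by keeping
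$x_j=x$, $x_l=y$. Let $Q_{jl}$ be the normalized denominator of $\Phi_{jl}^{11}$.

\punct{Polynomials of two variables and their halves.}
Let $\cP_{p,q}$ be the space of complex polynomials of degree $\le p$ in $x$ and $\le q$ in $y$.
We consider their zeros on $\PP^1\times\PP^1$. For instance, the zeros on the line $y=\infty$ are those
of the coefficient of $y^q$. By $\ov F$ we denote the polynomial with conjugate coefficients.

Call $F\in\cP_{p,q}$ {\it regular} if it has no zeros in the product of two closed upper half-planes
(infinity included), and $F$, $\ov F$ have exactly $2pq$ distinct common zeros. By the B\'ezout theorem these
zeros are simple. They form $pq$ complex conjugate pairs. A {\it half} of $F$ is a set $D$ containing
one point of each pair, so there are $2^{pq}$ halves.

For a set $D$ of $pq$ points $(x_s,y_s)\in\C^2$ consider the two-dimensional Vandermonde determinant,
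defined up to sign,
$$
\Delta(D)=\det\bigl(x_s^ay_s^c\bigr)_{1\le s\le pq;\ \ 0\le a<p,\ 0\le c<q}.
$$
For a half $D\subset\C^2$ of $F$ put
\begin{equation}
\rho(F,D)=\frac{|\Delta(D)|^2}{\prod_{\zeta\in D}\bigl|(F_x\ov F_y-F_y\ov F_x)(\zeta)\bigr|},
\label{eq:rho}
\end{equation}
where subscripts denote partial derivatives.

\punct{The density in spectral coordinates.}
To a class in general position we assign the following {\it spectral data}.

\sm

1) The Hermitian matrix $A=\Phi(\infty,\dots,\infty)$.

\sm

2) For each $j$, the real numbers $\mu_{j1}>\dots>\mu_{jm_j}$ and the vectors $b_{ja}\in\C^n$ with
first coordinates $b^1_{ja}>0$ such that
\begin{equation}
\Phi_j(x)=A+\sum_{a=1}^{m_j}\frac{b_{ja}b_{ja}^*}{x-\mu_{ja}}.
\label{eq:axis}
\end{equation}

3) For each $j<l$, the polynomial $F_{jl}=Q_{jl}\cdot(1+i\Phi^{11}_{jl})\in\cP_{m_j,m_l}$.
Modulo $\cP_{m_j-1,m_l-1}$ it is determined by the previous data:
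\begin{multline}
F_{jl}\equiv\prod_a(x-\mu_{ja})\prod_c(y-\mu_{lc})\times\\ \times
\Bigl(1+iA^{11}+i\sum_a\frac{(b^1_{ja})^2}{x-\mu_{ja}}+i\sum_c\frac{(b^1_{lc})^2}{y-\mu_{lc}}\Bigr).
\label{eq:boundary}
\end{multline}
Thus it has $m_jm_l$ free complex coefficients.

\sm

4) For each $j<l$, the set $D_{jl}$ of points $(x,y)$ at which the matrix
$\begin{pmatrix}x-X_{jj}&-X_{jl}\\-X_{lj}&y-X_{ll}\end{pmatrix}$
and the first row of $(B_j\ B_l)$ have a common nonzero null vector.

\sm

Denote by $\cS$ the set of {\it all} collections $(A,\mu,b,F,D)$ in which $A$ is Hermitian,
the $\mu_{ja}$ decrease in $a$, $b^1_{ja}>0$, each $F_{jl}$ is a regular polynomial
satisfying (\ref{eq:boundary}), and $D_{jl}$ is a half of $F_{jl}$.

\begin{lemma}
\label{l:data}
The spectral data define a bijection from a set of conjugacy classes of full measure onto $\cS$.
\end{lemma}

The inverse map is given by linear interpolation, see Lemma \ref{l:interp}.

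Let $dF_{jl}$ be the Lebesgue measure on the real and imaginary parts of the free coefficients of $F_{jl}$.
On the halves we take the counting measure. Put $G(r)=\prod_{s=1}^{r-1}s!$ and
$$
dA=\prod_a dA^{aa}\prod_{a<c}d\Re A^{ac}\,d\Im A^{ac},\qquad
db=b^1\,db^1\prod_{r=2}^n d\Re b^r\,d\Im b^r .
$$

\begin{theorem}
\label{th:main}
For all positive $n$, $k$, $m_1,\dots,m_k$, the image on $\cS$ of the probability Haar measure of $\U(N)$ is
\begin{multline}
\Theta\cdot|W(i,\dots,i)|^{-2N}\prod_{j=1}^k\prod_{a<c}(\mu_{ja}-\mu_{jc})^2
\prod_{j<l}\rho(F_{jl},D_{jl})\times\\ \times
dA\,\prod_{j,a}d\mu_{ja}\,db_{ja}\,\prod_{j<l}dF_{jl},
\label{eq:main}
\end{multline}
where
$$
\Theta=2^{N^2-N+m}\,\pi^{-N(N+1)/2}\,G(N)\prod_{j=1}^k\frac{\pi^{m_j(m_j+1)/2}}{G(m_j)} .
$$
\end{theorem}

{\sc Remark.} For $k=1$ the data 3), 4) are absent. Put $U=\chi(-1)$, $t_a=\frac{1+i\mu_a}{1-i\mu_a}$,
$T=\diag(t_a)$, and let $C$ have columns $c_a=\frac12|1+t_a|b_a$. Then
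$$
|W(i)|=2^N|\det(1+U)|^{-1}\prod|1+t_a|^{-2}\,\bigl|\det(1+T+C^*(1+U)C)\bigr|,
$$
and (\ref{eq:main}) turns into the main theorem of \cite{N1}.%
\footnote{For ordered $t_a$ and the measures $c^1_a\,dc^1_a$, we get the constant
$\pi^{-mn}G(N)/(G(n)G(m))$. The constant printed in \cite{N1} is $2^mm!$ times smaller. It corresponds to
unordered $t_a$ and the measures $d(c_a^1)^2$.}
\hfill$\boxtimes$

\punct{The distribution of the characteristic function.}
The data 1)--3) and the polynomial $W$ are defined in terms of $\chi$. The next theorem says what $\chi$ knows about the halves.

\begin{theorem}
\label{th:fibers}
The following holds for almost all $g$.

\sm

{\rm a)} If $n\ge2$ or $k=1$, then $\chi$ determines the class of $g$. Namely, $D_{jl}$ is the set of common zeros
of $Q_{jl}$ and the first row of $Q_{jl}\Phi_{jl}$. So {\rm(\ref{eq:main})} is the distribution of $\chi$.

\sm

{\rm b)} If $n=1$, $k=2$, then exactly $2^{m_1m_2}$ classes have the characteristic function $\chi$.
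The distribution of $\chi$ is the sum of {\rm(\ref{eq:main})} over all halves.

\sm

{\rm c)} If $n=1$, $k\ge3$, then exactly two classes have the characteristic function $\chi$,
those of $g$ and of the transposed matrix $g^t$. They differ by the simultaneous conjugation of all $D_{jl}$,
which preserves {\rm(\ref{eq:main})}.
\end{theorem}

In case b) the answer is simpler in the original variables. Let $(m_1,m_2)=(p,q)$. For $P\in\cP_{p,q}$ put
$\wt P(z_1,z_2)=z_1^pz_2^q\,\ov P(1/z_1,1/z_2)$. For almost all $P$ without zeros in the closed bidisk,
$P$ and $\wt P$ have $2pq$ common zeros in $\C^2$, paired by the involution
$(z_1,z_2)\mapsto(1/\ov z_1,1/\ov z_2)$. Define halves by this pairing, and define $\rho(P,D)$ by (\ref{eq:rho})
with $P,\wt P$ in place of $F,\ov F$.

\begin{theorem}
\label{th:bidisk}
Let $p,q\ge1$, and let $g$ be Haar distributed in $\U(1+p+q)$. Then $\chi=e^{i\vartheta}\wt P/P$, where
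$P=\det(1-\delta[z])$, and $\vartheta$ is uniform on the circle and independent of $P$.
The $pq+p+q$ nonconstant coefficients of $P$ have the joint density
\begin{equation}
\frac{G(p+q+1)}{\pi^{pq+p+q}\,G(p)\,G(q)}\ \sum_{D}\rho(P,D)
\label{eq:bidisk}
\end{equation}
on the set of all $P\in\cP_{p,q}$ with $P(0,0)=1$ that have no zeros in the closed bidisk.
The sum is taken over the $2^{pq}$ halves.
\end{theorem}

For example, for $P=1+az_1+bz_2+cz_1z_2$ the density is
$$
4\pi^{-3}\bigl[(1+|a|^2-|b|^2-|c|^2)^2-4|a-\ov bc|^2\bigr]^{-1/2}.
$$
This is a form of the known distribution of the squared moduli of the entries of a matrix from $\U(3)$, cf.\ \cite{DZ}.
Formally setting $q=0$ in (\ref{eq:bidisk}), we get the constant density $p!/\pi^p$,
which is the formula of \cite{ZS} for a one-row truncation.

Finally, let $m_1=\dots=m_k=r$, and let $K_0\simeq\U(r)$ be the diagonal subgroup of $K$.
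Replacing $[z]$ in (\ref{eq:chi}) by $S\otimes1_r$, where $S$ is a $k\times k$ matrix, we get the
characteristic function $\chi(S)$ of matrix argument from \cite{N2}. It is an invariant of $K_0$-conjugacy classes.

\begin{corollary}
\label{cor:matrix}
Up to a null set, $K_0$-conjugacy classes in $\U(n+kr)$ are parametrized by $\cS\times\U(r)^{k-1}$, and
the image of the Haar measure is the product of {\rm(\ref{eq:main})} and the probability Haar measure of
$\U(r)^{k-1}$. If $n\ge2$, then almost surely $\chi(S)$ determines these parameters, so this
product is the distribution of $\chi(S)$.
\end{corollary}

Let us indicate the origins of the ingredients.

First, the Cayley transform and the reduction of diagonal blocks (Subsect.~\ref{ss:cayley}, \ref{ss:quotient})
follow \cite{N1}.

Second, Kummert \cite{Kum} proved that every rational inner function on the bidisk has a unitary
realization of minimal size. In the scalar case Knese \cite{Kn1}, developing \cite{BSV}, classified the corresponding
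minimal decompositions by invariant subspaces of two commuting matrices. The count in
Theorem \ref{th:fibers}.b should be regarded as the generic case of this classification. Our contribution here
is the weight $\rho$ of each realization. The idea of building a Hermitian determinantal representation from
one of two conjugate halves of an intersection is also known, see \cite{Vin}, \cite{PV}.
For $m_j=1$, Theorem \ref{th:fibers}.c follows from Loewy's theorem on principal minors \cite{Loe}.
A related finiteness theorem is in \cite{RV}.

Third, Lemma \ref{l:jac} rests on a principle from integrable systems: zeros of a coordinate of an eigenvector on
a spectral curve are Darboux coordinates, see \cite{AHH}, \cite{Skl}. We prove the version that we need directly.

\section{Proofs}

Notation:

\sm

$\Mat_{p,q}$ denotes the complex matrices with $p$ rows and $q$ columns, and $dY$ is the Lebesgue measure on the
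real and imaginary parts of the entries of $Y$;

\sm

$\adj L$ is the adjugate matrix, $L\cdot\adj L=\det L$;

\sm

$\varepsilon_a$ are the standard basis columns.

\punct{The Cayley transform.}\label{ss:cayley}

\begin{lemma}
\label{l:cayley}
We have $\Phi(x)=A+B([x]-X)^{-1}B^*$.
\end{lemma}

{\sc Proof.} For $f\in\C^n$ put $t=(1-\delta[z])^{-1}\gamma f$. Then $g$ sends $v=(f,[z]t)$ to $v'=(\chi f,t)$.
By (\ref{eq:cayley}), this means $iH(v+v')=v-v'$. Write $v+v'=(s,\psi)$. Since $[z]-1=i[x](1+[z])$, we get
$$
i(As+B\psi)=(1-\chi)f,\qquad B^*s+X\psi=[x]\psi,\qquad s=(1+\chi)f .
$$
Elimination of $\psi$ gives $\bigl(1+iA+iB([x]-X)^{-1}B^*\bigr)(1+\chi)f=2f$. \hfill$\square$

\sm

In particular, sending $x_l$ to $\infty$ amounts to deleting the $l$-th block row and block column of $X$
together with $B_l$. By Hua's formula (\cite{Hua}, \S3.1), the image of the Haar measure under $g\mapsto H$ is
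\begin{equation}
2^{N^2-N}\pi^{-N(N+1)/2}G(N)\,|\det(1+iH)|^{-2N}\,dH .
\label{eq:hua}
\end{equation}

\punct{The quotient by $K$.}\label{ss:quotient}
For almost all $H$, a conjugation by $K$ makes $X_{jj}=\diag(\mu_{j1},\dots,\mu_{jm_j})$ with strictly decreasing entries
and makes the first row of $B$ positive. The conjugating element is unique. We call the result the
{\it normal form} of $H$. By Lemma \ref{l:cayley}, formula (\ref{eq:axis}) holds, and $b_{ja}$ are the columns of $B_j$.

The image of the Lebesgue measure on Hermitian $r\times r$ matrices on ordered eigenvalues is
$\pi^{r(r-1)/2}G(r)^{-1}\prod_{a<c}(\mu_a-\mu_c)^2\,d\mu$ (\cite{Hua}, \S3.3). The group $K$ preserves the Lebesgue measures on
$B$ and on the blocks $X_{jl}$, and each phase in the first row of $B$ contributes $2\pi$.
Hence the normal form has the distribution
\begin{equation}
\Theta\,|\det(1+iH)|^{-2N}\prod_j\prod_{a<c}(\mu_{ja}-\mu_{jc})^2\,
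dA\prod_{j,a}d\mu_{ja}\,db_{ja}\prod_{j<l}dX_{jl}.
\label{eq:normal}
\end{equation}

For a normal form we have
\begin{equation}
Q(x)=\det([x]-X).
\label{eq:Q}
\end{equation}
Indeed, the polynomials $\det([x]-X)$ and $\det([x]-X)\Phi^{11}$ have degree $\le m_j$ in $x_j$.
Let $h$ be a common factor, of degree $e_j$ in $x_j$. The determinant contains the monomial $\prod x_j^{m_j}$, so
$h$ contains $\prod x_j^{e_j}$. Take the coefficients of $\prod_{l\ne j}x_l^{m_l}$ in both polynomials.
They have a common factor of degree $e_j$, and their ratio is $\Phi_j^{11}$. This function has $m_j$ poles, so $e_j=0$.

The formula for a block determinant now gives
\begin{equation}
W(x)=\det\begin{pmatrix}1+iA&iB\\-B^*&[x]-X\end{pmatrix},\qquad |W(i,\dots,i)|=|\det(1+iH)|.
\label{eq:W}
\end{equation}

For fixed $A$, $\mu$, $b$, the pair $(F_{jl},D_{jl})$ depends only on the block $X_{jl}$.
It remains to study this dependence. We first do so without the Hermitian condition.

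\punct{An interpolation lemma.}\label{ss:interp}
In Subsect.~\ref{ss:interp}--\ref{ss:herm} we fix a real number $a_0$, real numbers
$\mu_1>\dots>\mu_p$ and $\nu_1>\dots>\nu_q$, and a row $b=(u_1,\dots,u_p,v_1,\dots,v_q)$ with positive entries.
For $Y\in\Mat_{p,q}$ and $Z\in\Mat_{q,p}$ put
$$
X=\begin{pmatrix}\diag\mu&Y\\Z&\diag\nu\end{pmatrix},\qquad L(x,y)=xE+yE'-X,
$$
where $E=\diag(1_p,0)$ and $E'=\diag(0,1_q)$. Define
$$
Q=\det L,\qquad w=(w_1,\dots,w_{p+q})=b\cdot\adj L,\qquad R=a_0Q+wb^t .
$$
Thus $wL=Qb$, and $w_a$ is the determinant of $L$ with the $a$-th row replaced by $b$. Let
$$
D(Y,Z)=\{\zeta\in\C^2:\ L(\zeta)\psi=0,\ b\psi=0\ \text{ for some }\psi\ne0\}.
$$
This is the set of common zeros of $Q,w_1,\dots,w_{p+q}$, since they are, up to sign, the maximal minors of the
matrix $\binom Lb$.

Denote $\cP=\cP_{p,q}$, $\cP^\circ=\cP_{p-1,q-1}$, and
$$
\xi=\prod(x-\mu_a),\quad \xi_a=\frac\xi{x-\mu_a},\quad \eta=\prod(y-\nu_c),\quad \eta_c=\frac\eta{y-\nu_c}.
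$$
Taking the coefficients of $y^q$ and of $x^p$ in the determinants, we find
\begin{equation}
Q\equiv\xi\eta,\qquad w_a\equiv u_a\xi_a\eta,\qquad w_{p+c}\equiv v_c\,\xi\eta_c \pmod{\cP^\circ}
\label{eq:classes}
\end{equation}
for $a\le p$, $c\le q$. These classes do not depend on $Y,Z$, and they form a basis of $\cP/\cP^\circ$.
Formula (\ref{eq:boundary}) follows from them.

On the line $y=\infty$ the polynomials $Q$ and $R$ become $\xi$ and $a_0\xi+\sum u_a^2\xi_a$, which have no common zeros on $\PP^1$.
The same holds for $x=\infty$. Every curve in $\PP^1\times\PP^1$ meets one of these lines. So the B\'ezout theorem gives:

\sm

$(*)$ {\it Any two polynomials from the classes of $Q$ and $R$ are coprime. They have no common zeros at infinity,
and they have $2pq$ common zeros in $\C^2$, counted with multiplicities.}

\begin{lemma}
\label{l:interp}
{\rm a)} The set $D(Y,Z)$ has at most $pq$ points. If it has exactly $pq$ points, then $\Delta(D(Y,Z))\ne0$.

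{\rm b)} Every set $D$ of $pq$ points with $\Delta(D)\ne0$ equals $D(Y,Z)$ for a unique pair $(Y,Z)$.
This pair depends on $D$ holomorphically.
\end{lemma}

{\sc Proof.} a) Let $I$ be the ideal generated by $Q$ and the entries of $w$. By (\ref{eq:classes}),
$\cP\subset\cP^\circ+I$. Hence $\cP^\circ+I$ is stable under multiplication by $x$ and $y$. It contains $1$, so it equals $\C[x,y]$.
Therefore any function on a finite subset of $D(Y,Z)$ is a restriction of an element of $\cP^\circ$.
As $\dim\cP^\circ=pq$, both claims follow.

b) Since $\Delta(D)\ne0$, each class in $\cP/\cP^\circ$ contains exactly one polynomial vanishing on $D$.
Let $\wh Q$, $\wh w_a$, $\wh w_{p+c}$ be these polynomials for the classes (\ref{eq:classes}). They form a basis in the space of
elements of $\cP$ vanishing on $D$. The polynomial $(x-\mu_a)\wh w_a-u_a\wh Q$ lies in this space, and its
coefficient of $y^q$ is zero. So it is a combination of the $\wh w_{p+c}$ only. Together with the symmetric argument,
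this shows that there are unique matrices $Y$, $Z$ with
$$
(x-\mu_a)\wh w_a-u_a\wh Q=\sum_c\wh w_{p+c}Z_{ca},\qquad
(y-\nu_c)\wh w_{p+c}-v_c\wh Q=\sum_a\wh w_aY_{ac}.
$$
They are holomorphic in $D$. The two relations say that $\wh wL=\wh Qb$.

Any pair with $D(Y,Z)=D$ has $Q=\wh Q$ and $w=\wh w$, so it satisfies these relations. This proves uniqueness.
Conversely, take the pair just constructed. Multiplying $\wh wL=\wh Qb$ by $\adj L$, we get $Q\wh w=\wh Qw$.
Hence $Q\wh R=\wh QR$, where $\wh R=a_0\wh Q+\wh wb^t$. By $(*)$, $\wh Q$ divides $Q$. Both have the highest term $x^py^q$, so $Q=\wh Q$ and $w=\wh w$.
Thus $D\subset D(Y,Z)$, and a) gives equality. \hfill$\square$

\sm

The sets $D$ with $\Delta(D)\ne0$ form a connected complex manifold of dimension $2pq$. An injective holomorphic map
between manifolds of equal dimension is biholomorphic onto an open set. So the pairs $(Y,Z)$ with $|D(Y,Z)|=pq$
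form a connected open set $\cO$, and the points $\zeta_s=(x_s,y_s)$ of $D(Y,Z)$ are local coordinates on $\cO$.
The set $\cO$ contains the origin. Indeed, $D(0,0)$ consists of the points $(\mu_a,\nu_c)$, with null vectors
$\psi=v_c\varepsilon_a-u_a\varepsilon_{p+c}$.

\punct{The Jacobian.}
Let $Q^\circ,R^\circ\in\C^{pq}$ be the collections of coefficients of $x^ay^c$, $a<p$, $c<q$, in $Q$ and $R$.

\begin{lemma}
\label{l:jac}
On $\cO$ we have, with $D=D(Y,Z)$,
$$
\det\frac{\partial(x_s,y_s)_{s\le pq}}{\partial(Y,Z)}=\pm1,\qquad
\det\frac{\partial(Q^\circ,R^\circ)}{\partial(Y,Z)}=
\pm\frac{\prod_{\zeta\in D}(Q_xR_y-Q_yR_x)(\zeta)}{\Delta(D)^2}.
$$
\end{lemma}

{\sc Proof.} The first determinant does not depend on the numbering of the points, and it is holomorphic on $\cO$.
So it suffices to evaluate it near the origin.

Near the origin the matrix $\binom{L(\zeta_s)}b$ has constant rank $p+q-1$. Its kernel is spanned by a holomorphic vector $\psi_s$,
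and the space
$$
\cL_s=\{\text{rows }\lambda:\ \lambda L(\zeta_s)\in\C\, b\}
$$
is two-dimensional and depends continuously on $(Y,Z)$. At the origin, for $\zeta_s=(\mu_a,\nu_c)$, it is spanned by
$\varepsilon_a^t$ and $\varepsilon_{p+c}^t$. Therefore, near the origin, the map
$\lambda\mapsto(\lambda E\psi_s,\lambda E'\psi_s)$ is an isomorphism $\cL_s\to\C^2$.
Let $\lambda_s^1$, $\lambda_s^2$ be the preimages of $(1,0)$, $(0,1)$.

Differentiate the identity $L(\zeta_s)\psi_s=0$ and multiply by $\lambda\in\cL_s$ on the left. The term
$\lambda L(\zeta_s)\,d\psi_s$ vanishes, because $b\,d\psi_s=0$. We get
\begin{equation}
dx_s=\lambda_s^1\,dX\,\psi_s,\qquad dy_s=\lambda_s^2\,dX\,\psi_s .
\label{eq:dx}
\end{equation}
Consider the Poisson bracket
$$
\{f,f'\}=\sum_{a,c}\Bigl(\frac{\partial f}{\partial Y_{ac}}\frac{\partial f'}{\partial Z_{ca}}
-\frac{\partial f}{\partial Z_{ca}}\frac{\partial f'}{\partial Y_{ac}}\Bigr).
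$$
If $df=\lambda\,dX\,\psi_s$ and $df'=\lambda'\,dX\,\psi_r$, then
\begin{equation}
\{f,f'\}=(\lambda E\psi_r)(\lambda'E'\psi_s)-(\lambda E'\psi_r)(\lambda'E\psi_s).
\label{eq:bracket}
\end{equation}
For $r=s$ this gives $\{x_s,y_s\}=1$.

Now let $r\ne s$, $\lambda\in\cL_s$, $\lambda'\in\cL_r$. We have $\lambda L(\zeta_s)\psi_r=0$, since $b\psi_r=0$.
Also $\lambda L(\zeta_r)\psi_r=0$. Subtracting, and doing the same with $\lambda'$ and $\psi_s$, we obtain
\begin{align*}
(x_s-x_r)\,\lambda E\psi_r+(y_s-y_r)\,\lambda E'\psi_r&=0,\\
(x_s-x_r)\,\lambda'E\psi_s+(y_s-y_r)\,\lambda'E'\psi_s&=0 .
\end{align*}
As $\zeta_s\ne\zeta_r$, the determinant of this system vanishes. This determinant is (\ref{eq:bracket}).
So the coordinates of different points commute, the map $(Y,Z)\mapsto(x_s,y_s)$ is symplectic, and the first formula follows.

Next, differentiate the identities $Q(\zeta_s)=R(\zeta_s)=0$. Only the coefficients $Q^\circ$, $R^\circ$ vary, so
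$$
\sum_{a<p,\,c<q}x_s^ay_s^c\,dQ^\circ_{ac}=-Q_x(\zeta_s)\,dx_s-Q_y(\zeta_s)\,dy_s,
$$
and similarly for $R$. The exterior product of these $2pq$ identities gives the second formula. \hfill$\square$

\punct{The Hermitian case. End of the proof of the main theorem.}\label{ss:herm}
Let $Z=Y^*$. Then $Q$ and $R$ are real. Put $F=Q+iR$. Call $Y$ {\it good} if $Q$ and $R$ have $2pq$ distinct common zeros.

\begin{lemma}
\label{l:herm}
Almost all $Y$ are good. The map $Y\mapsto(F,D(Y,Y^*))$ is a bijection from the set of good matrices onto the set of all
pairs $(F,D)$, where $F$ is a regular polynomial in the class modulo $\cP^\circ$ prescribed by {\rm(\ref{eq:classes})}, and $D$ is a half of $F$.
Under this bijection, $dY=\rho(F,D)\,dF$.
\end{lemma}

{\sc Proof.} {\it Step 1: the common zeros.} Let $Y,Z$ be arbitrary. At a zero of $Q$ the matrix $\adj L$ has rank $\le1$.
So $R=b(\adj L)b^t$ vanishes there if and only if $b\adj L=0$ or $(\adj L)b^t=0$. Passing to the adjoint matrix in the second condition, we get
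\begin{equation}
\{Q=R=0\}=D(Y,Z)\cup\ov{D(Z^*,Y^*)}.
\label{eq:union}
\end{equation}
Let $Z=Y^*$ with $Y$ good. By Lemma \ref{l:interp}.a, the set $D=D(Y,Y^*)$ has $pq$ points and $D\cap\ov D=\varnothing$.

\sm

{\it Step 2: almost all $Y$ are good.} The pairs $(Y,Z)$ for which $Q,R$ have a multiple common zero form an algebraic set,
since by $(*)$ it is the projection of a closed algebraic set along $\PP^1\times\PP^1$. So it suffices to find one good $Y$.
At the origin, for the point $(\mu_a,\nu_c)$, formula (\ref{eq:dx}) reads $dx=-(u_a/v_c)\,dY_{ac}$.
Let all entries of $Y$ equal $it$ with small real $t\ne0$. Then $D$ has one non-real point near each $(\mu_a,\nu_c)$.
Hence $D\cup\ov D$ has $2pq$ points, and $Y$ is good.

\sm

{\it Step 3: for good $Y$ the polynomial $F$ is regular.} On the line $y=\infty$ it equals
$\xi(x)\bigl(1+ia_0+i\sum u_a^2/(x-\mu_a)\bigr)$. The second factor has real part $\ge1$ for $\Im x\ge0$, and
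the product does not vanish at $\mu_a$ or at $\infty$. The line $x=\infty$ is similar.

Suppose that $F$ vanishes at a finite point $\zeta=(x,y)$ with $\Im x\ge0$, $\Im y\ge0$. By the determinant formula (\ref{eq:W}), there is
a nonzero vector $(s,\psi)$ with $(1+ia_0)s+ib\psi=0$ and $L(\zeta)\psi=b^ts$. Then $\psi^*L(\zeta)\psi=-(a_0+i)|s|^2$, whence
$$
\Im x\,\|E\psi\|^2+\Im y\,\|E'\psi\|^2+|s|^2=0 .
$$
All three terms vanish. So $\psi\ne0$, $b\psi=0$, and $L(\zeta)\psi=L(\ov\zeta)\psi=0$. This contradicts $D\cap\ov D=\varnothing$.

Thus $F$ is regular and $D$ is its half. The map is injective by Lemma \ref{l:interp}.b.

\sm

{\it Step 4: $\Delta(D)\ne0$ for any half $D$ of any regular $F$ in our class.}
Let $h\in\cP^\circ$ vanish on $D$. Then $h\ov h\in\cP_{2p-2,2q-2}$ vanishes at all common zeros of $F$ and $\ov F$, and these zeros are simple.
Their ideal sheaf $\mathcal I$ on $\PP^1\times\PP^1$ has the Koszul resolution
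$$
0\to{\mathrm O}(-2,-2)\to{\mathrm O}(p-2,q-2)^{\oplus2}\to\mathcal I(2p-2,2q-2)\to0 .
$$
Since $H^1({\mathrm O}(-2,-2))=0$, we have $h\ov h=h_1F+h_2\ov F$ with $h_1,h_2\in\cP_{p-2,q-2}$ (this space is zero if $p=1$ or $q=1$).
For real $y$,
$$
\int_\R\frac{|h|^2}{|F|^2}\,dx=\int_\R\frac{h_1}{\ov F}\,dx+\int_\R\frac{h_2}{F}\,dx=0,
$$
because each integrand on the right is $O(x^{-2})$ and has no poles in one of the closed half-planes. Hence $h=0$, as required.

\sm

{\it Step 5: surjectivity.} Given $(F,D)$, Step 4 and Lemma \ref{l:interp}.b provide $(Y,Z)$ with $D(Y,Z)=D$.
Its polynomials $Q$, $R$ vanish on $D$ and lie in the same classes as $(F+\ov F)/2$, $(F-\ov F)/2i$, which also vanish on $D$.
So the two pairs of polynomials coincide. By (\ref{eq:union}), $D\subset D(Z^*,Y^*)$.
Lemma \ref{l:interp} gives first $D(Z^*,Y^*)=D$, and then $Z^*=Y$.

\sm

{\it Step 6: the measure.} The complexification of the real map $(\Re Y,\Im Y)\mapsto(Q^\circ,R^\circ)$ is the map of Lemma \ref{l:jac}
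composed with the substitution $Y=\Re Y+i\Im Y$, $Z^t=\Re Y-i\Im Y$ (entrywise). The determinant of this substitution has modulus $2^{pq}$.
Also $F_x\ov F_y-F_y\ov F_x=-2i(Q_xR_y-Q_yR_x)$. So the real Jacobian has modulus $1/\rho(F,D)$. \hfill$\square$

\sm

{\sc Proof of Lemma \ref{l:data} and Theorem \ref{th:main}.} Fix $A$, $\mu$, $b$ in (\ref{eq:normal}).
The blocks $X_{jl}$, $j<l$, vary independently. Apply Lemma \ref{l:herm} to each $Y=X_{jl}$, with $a_0=A^{11}$ and
the first row of $(B_j\ B_l)$ as the row $b$. This gives the bijection with $\cS$ and replaces $dX_{jl}$ by
$\rho(F_{jl},D_{jl})\,dF_{jl}$. By (\ref{eq:W}) we get (\ref{eq:main}). \hfill$\square$

\punct{Classes with the same characteristic function.}
We prove Theorem \ref{th:fibers}. Suppose that $H$ has spectral data in $\cS$ and that $H'$ has the same function $\Phi$.
By (\ref{eq:axis}), $H'$ has a normal form with the same $A$, $\mu$, $b$. It has the same polynomials $F_{jl}$, so its blocks are good.
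Thus the two classes can differ only in the halves. This settles the case $k=1$.
For $n=1$, $k=2$ we have $\chi=\ov F_{12}/F_{12}$, and b) follows from Lemma \ref{l:data}.

\sm

a) Let $n\ge2$. In the notation of Subsect.~\ref{ss:interp}, the entries of the first row of $Q_{jl}\Phi_{jl}$ are
$A^{1r}Q+w\,(b^{(r)})^*$, where $b^{(r)}$ is the $r$-th row of $(B_j\ B_l)$. They vanish on $D$.
The other common zeros of $Q$ and of the first entry $R$ are the points $\zeta\in\ov D$. At such a point $w(\zeta)\ne0$, since $\zeta\notin D$.
Neither $\zeta$ nor $w$ depends on $b^{(2)}$. So for almost all $b^{(2)}$ the second entry vanishes at no point of $\ov D$.

\sm

c) Let $n=1$. The transposition of $g$ replaces $H$ by $H^t=\ov H$. It preserves $\Phi$ and conjugates all $D_{jl}$, so it changes the class.
Clearly, $\rho(F,\ov D)=\rho(F,D)$. We must show that no third class has the same $\Phi$.

First let $k=3$. Consider the closed algebraic set
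$$
\Gamma(H)=\{x\in\C^3:\ ([x]-X)\psi=0,\ B\psi=0\ \text{ for some }\psi\ne0\},
$$
which depends only on the class of $H$. Put $R=Q\Phi$. As in (\ref{eq:union}),
\begin{equation}
\{Q=R=0\}=\Gamma(H)\cup\ov{\Gamma(H)},
\label{eq:Gamma}
\end{equation}
and by (\ref{eq:Q}) the left side depends only on $\Phi$.

We claim that for almost all $H$ the set $\Gamma(H)$ is the union of an irreducible closed set $\Gamma_0$ and a finite set.
Here we do not reduce $H$ to the normal form. Almost surely the entries of $B$ are nonzero, and the entries of $X$ are algebraically
independent over the field generated by the entries of $B$. The pairs $(x,\psi)\in\C^3\times\PP^{m-1}$ with $B\psi=0$ form a variety of dimension $m+1$.
Impose on it, one after another, the $m$ equations
$$
x_{j(a)}\psi_a=\sum_cX^{ac}\psi_c,
$$
where $j(a)$ is the number of the block containing $a$. Each of them is a generic member of the linear system
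spanned by $x_{j(a)}\psi_a,\psi_1,\dots,\psi_m$. This system has no base points, so each equation lowers dimensions by one.
In particular, only finitely many solutions have a zero coordinate $\psi_c$.

On the set where all $\psi_c\ne0$, use one equation from each block to express $x$ through $\psi$.
We are left with an open subset of $\PP^{m-2}$ and $m-3$ equations. Their linear systems contain all linear forms in $\psi$, so they define embeddings.
By the Bertini theorem, a generic hyperplane section of an irreducible quasi-projective variety of dimension $\ge2$ is irreducible
(\cite{Jou}, Theorem 6.3). Hence these solutions form an irreducible curve. Let $\Gamma_0$ be the closure of its projection to $\C^3$. The claim is proved.

Now let $H'$ have the same function $\Phi$. By (\ref{eq:Gamma}), the irreducible set $\Gamma_0$ lies in $\Gamma(H')$ or in
$\ov{\Gamma(H')}=\Gamma(\ov{H'})$. Replacing $H'$ by $\ov{H'}$ if necessary, we assume $\Gamma_0\subset\Gamma(H')$.

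For any Hermitian matrix, every finite limit point of $(x_1,x_2)$ along $\Gamma$ as $x_3\to\infty$ belongs to $D_{12}$.
Indeed, the third block of a unit null vector $\psi$ tends to $0$, and we can pass to the limit in the remaining equations.
Take $\zeta\in D_{12}(H)$. It is a simple common zero of the limits of $x_3^{-m_3}Q$ and $x_3^{-m_3}R$ as $x_3\to\infty$.
By the implicit function theorem, for all large $x_3$ the set (\ref{eq:Gamma}) has a point with $(x_1,x_2)$ tending to $\zeta$.
Since $\zeta\notin\ov{D_{12}(H)}$, these points eventually lie in $\Gamma(H)$, hence in $\Gamma_0$, hence in $\Gamma(H')$.
Therefore $\zeta\in D_{12}(H')$. So $D_{12}(H')=D_{12}(H)$, and the same argument applies to $D_{13}$, $D_{23}$.

For $k>3$ apply this to each triple of blocks. Within a triple, the three halves of $H'$ are either all equal
to those of $H$ or all conjugate to them. Triples with a common pair must make the same choice, since $D_{jl}\ne\ov{D_{jl}}$.
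Any two triples are joined by a chain of such triples, so the choice is the same for all of them. \hfill$\square$

\punct{The return to the bidisk.}
We prove Theorem \ref{th:bidisk}. Now $N=1+p+q$, $W=F=F_{12}$, and $\chi=\ov F/F$. Put
$$
d=\dim_\C\cP_{p,q}=N+pq,\qquad G_{p,q}=\frac{G(N)}{G(p)G(q)} .
$$
Let $\cH\subset\cP_{p,q}$ be the real hyperplane on which the coefficient of $x^py^q$ has real part $1$.

We use the Hermite--Biehler theorem in the following form. Let $\xi$, $\sigma$ be real polynomials, $\xi$ monic of degree $p$, $\deg\sigma\le p$, and let
all zeros of $\xi+i\sigma$ lie in the open lower half-plane. Then $\xi$ has $p$ distinct real zeros, and $\sigma/\xi$ has positive residues at all of them.
Apply it to the coefficients of $y^q$ and $x^p$. We see that every $F\in\cH$ without zeros in the product of closed upper half-planes
satisfies (\ref{eq:boundary}) for unique $a_0,\mu,u,\nu,v$. Almost all such $F$ are regular. Indeed, the critical values of the map $(Q,R):\C^2\to\C^2$ lie on a curve,
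so almost every shift of the constant term of $F$ makes the common zeros simple.

The coefficients of $\xi$ have Jacobian $\pm\prod_{a<c}(\mu_a-\mu_c)$ with respect to $\mu$. The coefficients of
$\sum u_a^2\xi_a$ have the same Jacobian with respect to $u_1^2,\dots,u_p^2$. The same holds for $\nu$, $v$.
So the passage to the coefficients of $F$ absorbs the Vandermonde factors in (\ref{eq:main}). Since $u\,du=\frac12d(u^2)$,
the density of $F$ on $\cH$ is
$$
2^{N^2-N}\pi^{-d}G_{p,q}\,\Psi(F),\qquad \Psi(F)=|F(i,i)|^{-2N}\sum_D\rho(F,D).
$$
We define $\Psi$ by this formula for regular $F\in\R\cdot\cH$ and put $\Psi=0$ elsewhere.
By (\ref{eq:rho}), $\rho(cF,D)=|c|^{-2pq}\rho(F,D)$ for complex $c\ne0$. So $\Psi$ is homogeneous of degree $-2d$.

Substitute $x=i\frac{1-z_1}{1+z_1}$, $y=i\frac{1-z_2}{1+z_2}$, and put
$$
P_1(z_1,z_2)=\varkappa_1^p\varkappa_2^q\,F(x,y),\qquad \varkappa_j=(1+z_j)/\sqrt2 .
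$$
This operation sends $\ov F$ to $\wt P_1$. It is induced by linear changes of homogeneous coordinates with determinants of modulus $1$.
Hence it preserves the Lebesgue measure on $\cP_{p,q}$, and it multiplies $|\Delta(D)|^2$ by
$\prod_D|\varkappa_1|^{2p-2}|\varkappa_2|^{2q-2}$. (For almost all $F$ the common zeros remain finite.)
Since $|dx/dz_1|=|\varkappa_1|^{-2}$ and $|dy/dz_2|=|\varkappa_2|^{-2}$, the denominator of (\ref{eq:rho}) acquires the same factor. Thus $\rho$ does not change.
Also $|F(i,i)|^2=2^{N-1}|P_1(0,0)|^2$. Therefore
$$
2^{N^2-N}\Psi(F)=|P_1(0,0)|^{-2N}\sum_D\rho(P_1,D).
$$

Write $P_1=re^{i\varphi}P$ with $r>0$ and $P(0,0)=1$. Then $\chi=e^{i\vartheta}\wt P/P$ with $\vartheta=-2\varphi$ modulo $2\pi$.
Let $f\ge0$ be a function of $(\vartheta,P)$. It does not change when $F$ is multiplied by a nonzero real number.
In the coordinates $F=sF'$, $s\in\R$, $F'\in\cH$, we have $dF=|s|^{2d-1}ds\,dF'$. By homogeneity,
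$$
\int_{\cH}f\,\Psi\,dF'=\frac12\int_{1<r<e}f\,\Psi\,dF .
$$
On the other hand, $dF=dP_1=r^{2d-1}dr\,d\varphi\,dP$. So the expectation of $f$ equals
$$
\frac{G_{p,q}}{2\pi^{d}}\int_0^{2\pi}\!\!\int f(-2\varphi,P)\sum_D\rho(P,D)\,dP\,d\varphi
=\frac{G_{p,q}}{\pi^{d-1}}\int_0^{2\pi}\!\!\int f(\vartheta,P)\sum_D\rho(P,D)\,dP\,\frac{d\vartheta}{2\pi},
$$
where $P$ ranges over polynomials without zeros in the closed bidisk. This is (\ref{eq:bidisk}).

It remains to identify $P$. Almost surely it is coprime to $\wt P$ and has degree exactly $p$ in $z_1$ and $q$ in $z_2$.
By (\ref{eq:chi}) it divides $\det(1-\delta[z])\in\cP_{p,q}$. Both polynomials equal $1$ at the origin, so they coincide. \hfill$\square$

\punct{The matrix argument.}
We prove Corollary \ref{cor:matrix}. Almost every $H$ is uniquely written as $uH^\circ u^{-1}$, where $H^\circ$ is a normal form and
$u=(u_1,\dots,u_k)\in K$. By the invariance of the Haar measure, $u$ is Haar distributed and independent of $H^\circ$.
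The $K_0$-class of $H$ is described by $H^\circ$ and the matrices $V_j=u_1^{-1}u_j$, $j\ge2$, which are independent and Haar distributed.
This proves the first statement.

Let $n\ge2$. By Theorem \ref{th:fibers}.a, the restriction of $\chi(S)$ to diagonal matrices determines $H^\circ$.
Denote the blocks of $H^\circ$ by $A$, $B$, $X$, and put $V=\diag(1,V_2,\dots,V_k)$, $S=(1+i\Omega)(1-i\Omega)^{-1}$.
The proof of Lemma \ref{l:cayley} shows that the Cayley transform of $\chi(S)$ is
$$
A+B\bigl(V^{-1}(\Omega\otimes1_r)V-X\bigr)^{-1}B^* .
$$
Its derivative with respect to the entry $\Omega_{1j}$ at $\Omega=\diag(x_1,\dots,x_k)$ is
\begin{equation}
-B([x]-X)^{-1}\,M_j\,([x]-X)^{-1}B^*,
\label{eq:deriv}
\end{equation}
where $M_j$ has the block $V_j$ in position $(1,j)$ and zeros elsewhere. This function of $x$ depends linearly on $V_j\in\Mat_{r,r}$.
If all off-diagonal blocks of $X$ vanish, then its upper left entry is
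$$
-\sum_{a,c}\frac{b^1_{1a}\,(V_j)_{ac}\,b^1_{jc}}{(x_1-\mu_{1a})(x_j-\mu_{jc})},
$$
so the linear map is injective. Injectivity is detected by evaluation at finitely many points $x$, that is, by a nonzero minor.
This minor is a rational function of the real and imaginary parts of the off-diagonal blocks, so it is nonzero almost everywhere.
Thus for almost all $H^\circ$ the function (\ref{eq:deriv}) determines $V_j$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{AHH} M.~R.~Adams, J.~Harnad, J.~Hurtubise, {\it Darboux coordinates and Liouville--Arnold integration in loop algebras,}
Comm. Math. Phys. 155 (1993), 385--413.

\bibitem{BSV} J.~A.~Ball, C.~Sadosky, V.~Vinnikov, {\it Scattering systems with several evolutions and multidimensional input/state/output systems,}
Integral Equations Operator Theory 52 (2005), 323--393.

\bibitem{DZ} C.~Dunkl, K.~\.Zyczkowski, {\it Volume of the set of unistochastic matrices of order 3 and the mean Jarlskog invariant,}
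J. Math. Phys. 50 (2009), 123521.

\bibitem{Hua} L.~K.~Hua, {\it Harmonic analysis of functions of several complex variables in the classical domains,} Amer. Math. Soc., 1963.

\bibitem{Jou} J.-P.~Jouanolou, {\it Th\'eor\`emes de Bertini et applications,} Birkh\"auser, 1983.

\bibitem{JR} M.~T.~Jury, G.~Roman, {\it Determinants of random unitary pencils,} arXiv:2506.04400.

\bibitem{KK} R.~Killip, R.~Kozhan, {\it Matrix models and eigenvalue statistics for truncations of classical ensembles of random unitary matrices,}
arXiv:1501.05160.

\bibitem{Kn1} G.~Knese, {\it Integrability and regularity of rational functions,} Proc. London Math. Soc. 111 (2015), 1261--1306.

\bibitem{Kn2} G.~Knese, {\it Rational inner functions on the polydisk -- a survey,} arXiv:2409.14604.

\bibitem{Kum} A.~Kummert, {\it Synthesis of two-dimensional lossless $m$-ports with prescribed scattering matrix,}
Circuits Systems Signal Process. 8 (1989), 97--119.

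\bibitem{Loe} R.~Loewy, {\it Principal minors and diagonal similarity of matrices,} Linear Algebra Appl. 78 (1986), 23--64.

\bibitem{N1} Yu.~A.~Neretin, {\it Radial parts of Haar measures and probability distributions on the space of rational matrix-valued functions,}
arXiv:1601.01931.

\bibitem{N2} Yu.~A.~Neretin, {\it Multiplication of conjugacy classes, colligations, and characteristic functions of matrix argument,}
arXiv:1211.7091.

\bibitem{PV} D.~Plaumann, C.~Vinzant, {\it Determinantal representations of hyperbolic plane curves: an elementary approach,} arXiv:1207.7047.

\bibitem{RV} Z.~Reichstein, A.~Vistoli, {\it On the dimension of the locus of determinantal hypersurfaces,} arXiv:1602.08623.

\bibitem{Skl} E.~K.~Sklyanin, {\it Separation of variables. New trends,} Progr. Theoret. Phys. Suppl. 118 (1995), 35--60.

\bibitem{Vin} V.~Vinnikov, {\it Self-adjoint determinantal representations of real plane curves,} Math. Ann. 296 (1993), 453--479.

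\bibitem{ZS} K.~\.Zyczkowski, H.-J.~Sommers, {\it Truncations of random unitary matrices,} J. Phys. A 33 (2000), 2045--2057.

\end{thebibliography}

Key words: Haar measure, characteristic functions, inner functions on the polydisk, stable polynomials, Darboux coordinates

MSC 47A48, 28C10, 60B20, 14M12

\end{document}
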